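# Learning Two Hidden Unit Nets from Nearly Symmetric Distributions Is as Hard as the General Case, Assuming Subexponential LWE

Claude

*Autonomous unpublished manuscript*

Let $F_k$ be the class of intersections of $k$ open half spaces through the origin. Baum (1990) learned $F_2$ in polynomial time under distributions with $D(x)=D(-x)$. He asked whether small violations of this symmetry can be tolerated, and whether it can be dropped altogether. We show that these are the same question, assuming that learning with errors (LWE) in dimension $m$ needs circuits of size $2^{m^\beta}$ for some $\beta>1/2$. If $D$ is within total variation distance $\eta$ of its reflection, error $(1+\eta)/4+\epsilon$ is easy to attain. Under the assumption, a polynomial time learner that beats $(1+\eta)/4$ by a constant, for any one constant $\eta>0$, yields a polynomial time learner for all distributions. Unless the latter exists, the best attainable error therefore jumps from $0$ to $1/4$ at $\eta=0$, although every label is correct. The theorem extends to asymmetry $2^{-(\log n)^c}$ for $c<2-1/\beta$, and its statistical query version needs no cryptographic assumption. We also show, unconditionally, that exact symmetry is worth precisely one half space.

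## 1 Introduction

An intersection of two half spaces is the simplest threshold net in which credit must be assigned, since a negative example does not say which hidden unit rejected it. It is not known whether this class can be learned in polynomial time in the PAC model (Valiant 1984). Alman et al. (2026) gave an algorithm with running time $2^{\tilde O(\sqrt n)}$, which Lu (2026) improved to $2^{O(\sqrt n)}$. The known superpolynomial hardness results either restrict the hypothesis (Blum and Rivest 1992; Khot and Saket 2011) or let the number of half spaces grow (Klivans and Sherstov 2009; Daniely and Vardi 2021; Tiegel 2024).

Baum (1990) avoided credit assignment when the planes pass through the origin and the distribution is inversion symmetric. His algorithm first finds a half space that holds nearly all the positive examples. By symmetry, almost nothing in it is rejected by both units, so a quadratic threshold can finish the job. He suggested that such methods might survive a small departure from symmetry, and left this open. Later polynomial time algorithms use other structural assumptions, such as log-concavity with mean zero (Klivans et al. 2009) or factorizability with a margin (Diakonikolas et al. 2025).

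We measure the departure by the total variation distance $\eta$ between $D$ and its reflection. The first step of Baum's algorithm is robust, and by itself gives error about $(1+\eta)/4$ (Theorem 4). Our main result (Theorem 5) says that, under subexponential LWE, any constant improvement on this error is as hard as learning under all distributions. This holds for every constant $\eta\in(0,1]$, and for some $\eta$ that tend to zero faster than any inverse power of $\log n$. The hypothesis may be an arbitrary circuit. For statistical query learners we prove the corresponding reduction without a cryptographic assumption, down to $\eta=n^{-c}$, where $c>0$ depends on the exponent of the learner (Theorem 6).

These results are reductions. They do not show that $F_2$ is unlearnable, as any absolute lower bound for Baum's question would. It is easy to see that error well below $\eta$ is as hard as the general problem, because an arbitrary instance can be placed on an $\eta$ fraction of the mass. Our task is to make that small fraction prevent learning on the symmetric remainder.

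The closest earlier results concern half spaces with corrupted labels (Daniely 2016; Diakonikolas et al. 2022; Tiegel 2023). Their hard instances need wrong labels, and in Baum's problem there are none. From Daniely we take the device of interpolating a hard function on the likely values of a sum, which goes back to Aspnes et al. (1994). We add a polynomial that vanishes exactly where the interpolation is guaranteed to work, in the spirit of the error detector of Braverman (2010). The new step is to use this polynomial to hand the remaining examples to an arbitrary instance of $F_k$, which makes every label correct. We then pass from a distinguisher to a learner by a hybrid argument and boosting, as in Vadhan (2017) and Kothari and Livni (2018).

Two simpler, unconditional results treat exact symmetry and the queries at $-x$ that Baum used in its place. With either kind of help, learning $F_{k+1}$ is equivalent to learning $F_k$ with none (Theorem 3). With both, learning nets whose threshold output depends on three or more hidden units is still at least as hard as learning $F_2$ with none. This follows from a classification of all output gates (Theorem 7).

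## 2 Preparatory Remarks on Learning and Asymmetry

Examples lie in $X_{n,a}=\{x\in\mathbb Z^n:\max_i|x_i|\le 2^a\}$, where $a\ge1$ is the precision. A function $f\in F_k$ is given by $w_1,\dots,w_k\in\mathbb R^n$, with $f(x)=1$ if all $w_i\cdot x>0$ and $f(x)=0$ otherwise. We write $r=f^{-1}(1)$. Since the domain is finite, we may rescale the weights so that
$$w_i\cdot x\le0\quad\text{or}\quad w_i\cdot x\ge2\qquad\text{for all }i\text{ and all }x\in X_{n,a}.\tag{2.1}$$
The number $k$ is fixed, logarithms are to base 2, and $[\cdot]$ denotes an indicator.

A class is *learnable* if some algorithm, for every target and every distribution $D$, runs in time polynomial in $n,a,1/\epsilon,1/\delta$ and with probability $1-\delta$ outputs a circuit of error at most $\epsilon$. Following Baum, it is *i-learnable* if this holds for all inversion symmetric $D$. An *antipodal query* asks for the label of $-x$, where $x$ is an example already drawn.

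The *asymmetry* of $D$ is
$$\alpha(D)=\tfrac12\sum_x|D(x)-D(-x)|=\max_S\,\big(D(S)-D(-S)\big).$$
For functions $\eta(n)$ and $\epsilon(n)$, we call $F_k$ *$(\eta,\epsilon)$-learnable* if there is an algorithm, running in time polynomial in $n$ and $a$, with the following guarantee. For all large $n$, all $a$, all $f\in F_k$ and all $D$ with $\alpha(D)\le\eta(n)$, it outputs with probability at least $2/3$ a circuit of error at most $\epsilon(n)$.

A *statistical query* (Kearns 1998) is a function $\Psi$ from labeled examples to $[-1,1]$. The reply is the expectation of $\Psi$, perturbed adversarially within a given tolerance. A class is *SQ-learnable* if it can be learned under all distributions from polynomially many such queries of inverse polynomial tolerance. In this model we do not restrict computation or the form of the hypothesis.

We use two known theorems.

**Theorem 1.** (Blumer et al. 1989). *Fix a distribution on a finite set, a family of subsets of VC dimension $d$, and $0<\gamma,\delta\le1/2$. With probability $1-\delta$, a sample of size $O((d\log(1/\gamma)+\log(1/\delta))/\gamma)$ meets every member of the family whose measure exceeds $\gamma$.*

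Suppose some $w$ has $w\cdot x>0$ on a set $S_+$ and $w\cdot x\le0$ on a set $S_-$, and that we can tell which examples lie in each set. By linear programming and Theorem 1 we can find, in polynomial time and with confidence $1-\delta$, an open half space $h$ through the origin such that
$$D(S_+\setminus h)+D(S_-\cap h)\le\gamma.\tag{2.2}$$

**Theorem 2.** (Schapire 1990; Aslam and Decatur 1998). *Suppose that for some polynomial $p$, a polynomial time algorithm attains error at most $1/2-1/p(n,a)$ with probability at least $2/3$, for every $f\in F_k$ and every $D$. Then $F_k$ is learnable. If the algorithm instead uses polynomially many statistical queries of inverse polynomial tolerance, then $F_k$ is SQ-learnable.*

Let $P$ and $Q$ denote $D$ conditioned on $f=1$ and on $f=0$, respectively. A Boolean function $g$ is *$\Delta$-separating* if $P(g=1)-Q(g=1)\ge\Delta$.

**Lemma 1.** *Suppose that for some polynomial $p$, a polynomial time algorithm with samples from $P$ and $Q$ outputs a $1/p(n,a)$-separating circuit with probability at least $1/p(n,a)$, for all $f\in F_k$ and all $D$ under which both labels occur. Then $F_k$ is learnable. The analogous statement holds for statistical queries to $P$ and $Q$.*

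**Proof.** Write $D(r)=1/2+\zeta$. One of the two constant hypotheses has accuracy $1/2+|\zeta|$. If $|\zeta|\le1/4$, we can sample $P$ and $Q$ by rejection, and we can answer a statistical query to either one by a quotient of two queries to $D$. A $\Delta$-separating $g$ has accuracy
$$(\tfrac12+\zeta)P(g=1)+(\tfrac12-\zeta)Q(g=0)\ge\tfrac12+\tfrac\Delta2-|\zeta|.$$
So $g$ or a constant has accuracy at least $1/2+\Delta/4$.

Run the algorithm polynomially many times, with a cutoff on the rejection sampling. Estimate the accuracy of every output and of both constants, and keep the best. This gives the weak learner required by Theorem 2. Q.E.D.

## 3 Learning under Exact Symmetry

Baum's argument works for any number of half spaces. If $f\in F_{k+1}$, then $x\in r\cup(-r)$ exactly when $(w_i\cdot x)(w_{k+1}\cdot x)>0$ for $i=1,\dots,k$. Hence
$$f(x)\vee f(-x)=f^*(x\otimes x),$$
where $f^*\in F_k$ has weights $w_i\otimes w_{k+1}$. One more half space tells $r$ from $-r$. Thus symmetry removes one half space, and the next theorem shows that this is all it does.

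**Theorem 3.** *For each $k\ge1$ the following are equivalent.*

*(a) $F_k$ is learnable.*

*(b) $F_{k+1}$ is i-learnable.*

*(c) $F_{k+1}$ is learnable with antipodal queries.*

*(d) $F_{k+1}$ is i-learnable with antipodal queries.*

**Proof.** Assume (a). Let $T$ bound the number of examples that the learner uses in dimension $n^2$ with precision $2a$, error $\epsilon/2$ and failure probability $\delta/3$. Put $\gamma=\min(\epsilon/8,\delta/(6T))$. We prove (b) under the weaker condition $\alpha(D)\le\gamma$.

Use (2.2) to find $h$ with $D(r\setminus h)\le\gamma$, failing with probability at most $\delta/3$. Since $h$ and $-h$ are disjoint,
$$D(h\cap(-r))\le D((-h)\cap r)+\gamma\le2\gamma.$$
Let $\pi(x)=x\otimes x$ for $x\in h$, and $\pi(x)=0$ otherwise. Give the learner the points $\pi(x)$ with labels $f(x)[x\in h]$. Such a label equals $f^*(\pi(x))$ unless $x\in h\cap(-r)$, so all $T$ labels are right except with probability $2\gamma T\le\delta/3$. If the learner returns $g$, output $g\circ\pi$. The functions $f^*\circ\pi$ and $f$ differ on measure at most $3\gamma\le\epsilon/2$, which proves (b).

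For (c), antipodal queries reveal which examples lie in $r$ and which lie in $-r$. So we can learn a $g$ that approximates $f^*$ to error $\epsilon/2$. We also apply (2.2) with $S_+=r$, $S_-=-r$ and $\gamma=\epsilon/2$. The hypothesis $[x\in h]\,g(x\otimes x)$ has error at most $\epsilon$.

Each of (b) and (c) implies (d). Finally assume (d), and let $f\in F_k$. Replace each example $x$ by $\pm(1,x)$ with a uniformly random sign, and add the half space in which the first coordinate is positive. The new distribution is symmetric. The label of $(1,x)$ is $f(x)$ and that of $-(1,x)$ is $0$, so we can answer antipodal queries. If $g$ has error $\epsilon/2$ on the new problem, then $x\mapsto g(1,x)$ has error at most $\epsilon$. Q.E.D.

For $k=1$ and constant $\delta$, Theorem 1 gives $T=O(n^2\epsilon^{-1}\log(1/\epsilon))$. So Baum's method learns $F_2$ when the asymmetry is below a small multiple of $\epsilon/(n^2\log(1/\epsilon))$. We now turn to larger violations.

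## 4 Learning under Approximate Symmetry

We begin with what the linear unit achieves alone.

**Theorem 4.** *There is an algorithm that, for every $f\in F_k$ and every $D$, attains error at most $(1+\alpha(D))/4+\epsilon$ with probability $1-\delta$, in time polynomial in $n,a,1/\epsilon,1/\delta$.*

**Proof.** Find $h$ with $D(r\setminus h)\le\epsilon/2$. Since $D(h)+D(-h)\le1$ and $D(h)-D(-h)\le\alpha(D)$, we have $D(h)\le(1+\alpha(D))/2$. The hypothesis $0$ has error $D(r)$, and the hypothesis $[x\in h]$ has error $D(h)-D(r)+2D(r\setminus h)$. The average of these errors is at most $(1+\alpha(D))/4+\epsilon/2$. Fresh examples let us select the better hypothesis to within $\epsilon/2$. Q.E.D.

To show that this is hard to improve, we attach to each example an encryption of its label. A hidden unit that knows the key can decrypt all ciphertexts outside a small *flagged* set. On flagged examples the hidden units compute an arbitrary given member of $F_k$ instead. Only these examples force a violation of symmetry. A learner that cannot tell apart the positive and negative examples of the given problem sees, in effect, nothing but ciphertexts, and so it fails on the unflagged examples too.

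We use the secret key form of the cipher of Regev (2009). Let $q=2^b\ge2$, and let $\chi$ be a distribution on integers of absolute value less than $q/4$. For a key $s\in\mathbb Z_q^m$ and a bit $\ell$, let $E_s(\ell)$ be the distribution of $y=(y_0,\dots,y_m)\in\mathbb Z_q^{m+1}$ in which $y_1,\dots,y_m$ are uniform and independent, and
$$y_0=\sum_{i=1}^m s_iy_i+\nu+\ell q/2\pmod q,\qquad\nu\sim\chi.$$

**Assumption LWE($\beta$).** *There are $q=q(m)\le m^{O(1)}$ and $\chi=\chi_m$ as above, respectively computable and samplable in time polynomial in $m$, with the following property. For all large $m$, no circuit of size $2^{m^\beta}$ distinguishes with advantage more than $1/10$ between a list of independent samples from $E_s(0)$, with one uniformly random $s$, and an equally long list of uniform vectors.*

For the usual parameters (truncated Gaussian noise of width of order $\sqrt m$, and $q$ about $m^2$), the known attacks take time $2^{m^{1-o(1)}}$. We need the assumption for just one $\beta>1/2$. The next two lemmas do not use it.

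**Lemma 2.** *Let $t\ge1$ be an integer with $d=6tb\le m$. There is a map $\phi:\mathbb Z_q^{m+1}\to\{0,1\}^M$, independent of the key, with first coordinate $1$ and*
$$m\le M\le(3q(m+1)/d)^d,$$
*such that the following holds. For each key $s$ there are a set $B_s$ and linear combinations $U_s,V_s$ of the coordinates of $\phi$ for which:*

*(i) $U_s(y)=0$ if $y\notin B_s$, and $U_s(y)\ge1$ if $y\in B_s$;*

*(ii) $V_s(y)=2\ell-1$ if $y\notin B_s$ and $y$ is in the support of $E_s(\ell)$;*

*(iii) $B_s$ has probability at most $2b\exp(-2t^2/m)$ under each of $E_s(0)$ and $E_s(1)$.*

*Computing $\phi$, and deciding membership in $B_s$ given $s$, take time polynomial in $M$.*

**Proof.** Let $\phi$ list all products of at most $d$ indicators $[y_i=v]$ with distinct indices $i$, starting with the empty product. Then $M=\sum_{j\le d}\binom{m+1}{j}q^j$, which obeys the stated bounds. Every polynomial of degree at most $d$ in the indicators is a linear combination of these products.

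For $0\le j<b$, let $S_j(y)$ be the sum over $i=1,\dots,m$ of the $j$th binary digit of $(s_iy_i\bmod q)$. Each $S_j$ is linear in the indicators, and
$$\sum_j2^jS_j(y)\equiv\sum_{i=1}^m s_iy_i\pmod q.$$
Let $I_j$ be the set of integers within distance $t$ of the mean of $S_j$, so that $|I_j|\le2t+1$. The mean can be computed from $s$ in time polynomial in $mq\le M$. Define
$$B_s=\{y:S_j(y)\notin I_j\text{ for some }j\}.$$
Each $S_j$ is a sum of $m$ independent bits, so Hoeffding's inequality gives (iii). The polynomial
$$U_s=\sum_j\prod_{v\in I_j}(S_j-v)^2$$
takes integer values, satisfies (i), and has degree at most $4t+2\le d$.

For $v\in I_j$, let $\Lambda_{j,v}$ be the Lagrange polynomial, of degree at most $2t$, that equals $1$ at $v$ and $0$ on the rest of $I_j$. Let $\mathrm{dec}(u)=-1$ if $u$ is congruent modulo $q$ to an integer of absolute value less than $q/4$, and $\mathrm{dec}(u)=1$ otherwise. Put
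$$V_s=\sum_{u\in\mathbb Z_q}\ \sum_{(v_j)\in\prod_jI_j}\mathrm{dec}\Big(u-\sum_j2^jv_j\Big)\,[y_0=u]\prod_j\Lambda_{j,v_j}(S_j).$$
Its degree is at most $2tb+1\le d$. Outside $B_s$ it equals $\mathrm{dec}(y_0-\sum_is_iy_i)$. On the support of $E_s(\ell)$ this is $\mathrm{dec}(\nu+\ell q/2)=2\ell-1$, which proves (ii). Q.E.D.

Now let $k\ge2$. Fix any $f\in F_k$ on $X_{n,a}$ and any distribution, with conditionals $P$ and $Q$. Set
$$z(x,y)=\phi(y)\otimes(1,x)\in X_{n',a},\qquad n'=M(n+1).$$
For $\theta\in[0,1]$ and $R\in\{P,Q\}$, let $\Gamma_{s,R}$ be the distribution of labeled examples generated as follows.

1. Choose a uniform bit $\ell$ and draw $y\sim E_s(\ell)$. Independently let $\sigma=1$ with probability $(1+\theta)/2$, and $\sigma=-1$ otherwise.
2. If $\sigma=1$, $\ell=0$ and $y\in B_s$, draw $x\sim R$. In every other case draw $x\sim P$.
3. Output the point $\sigma z(x,y)$, with label $\ell$ if $\sigma=1$ and label $0$ if $\sigma=-1$.

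Let $\Gamma_0$ be obtained in the same way, except that $y$ is uniform and independent of $\ell$, and $x$ is always drawn from $P$.

**Lemma 3.** *Suppose that the bound in Lemma 2(iii) is at most $\xi_0$.*

*(i) For each $s$, some $f'\in F_k$ agrees with every label in the support of $\Gamma_{s,Q}$.*

*(ii) The distribution of points under $\Gamma_{s,Q}$ has asymmetry at most $\theta+\xi_0$.*

*(iii) Every hypothesis has error at least $(1+\theta)/4$ under $\Gamma_0$.*

**Proof.** Choose $K>\max(1,\max_y|V_s(y)|)$. There are vectors $W_1,\dots,W_k\in\mathbb R^{n'}$ with
$$W_1\cdot z(x,y)=V_s(y)+K\,U_s(y)\,(w_1\cdot x-1),$$
$$W_i\cdot z(x,y)=1+K\,U_s(y)\,(w_i\cdot x-1)\qquad(2\le i\le k),$$
because the right sides are linear in $\phi(y)\otimes(1,x)$. Let $f'$ have these weights.

If $y\notin B_s$, then $W_1\cdot z=2\ell-1$ and the other forms equal $1$, so $f'(z)=\ell$. If $y\in B_s$, then by (2.1) each $W_i\cdot z$ has the sign of $w_i\cdot x-1$, so $f'(z)=f(x)$. When $\sigma=1$, step 2 makes this equal to $\ell$. When $\sigma=-1$, the point $x$ is positive, so $W_2\cdot z>0$ whether or not $y$ is flagged. Hence $f'(-z)=0$. This proves (i).

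Under $\Gamma_{s,P}$ the sign $\sigma$ is independent of $z(x,y)$, whose first coordinate is $1$. The asymmetry is therefore exactly $\theta$. The distributions $\Gamma_{s,P}$ and $\Gamma_{s,Q}$ can be coupled to agree unless $\sigma=1$, $\ell=0$ and $y\in B_s$. This event has probability at most $\xi_0/2$. Applying the triangle inequality to the distributions and to their reflections gives (ii).

Under $\Gamma_0$, conditioned on $\sigma=1$, the label is a fair coin independent of the point. This gives (iii). Q.E.D.

**Theorem 5.** *Assume LWE($\beta$) with $1/2<\beta<1$. Fix $k\ge2$ and $0<c<2-1/\beta$, and put $\xi(n)=2^{-(\log n)^c}$. Let $\eta$ be any function with $\xi(n)\le\eta(n)\le1$ for all large $n$. If $F_k$ is*
$$\Big(\eta,\ \frac{1+\eta}4-\xi\Big)\text{-learnable},$$
*then $F_k$ is learnable in polynomial time under all distributions.*

**Proof.** Let $A$ be the given learner. We construct the algorithm required by Lemma 1.

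*Parameters.* Choose rationals $\tau,\rho,c'$ with
$$\tfrac12<\tau<\rho<\beta,\qquad c<c'<(2\tau-1)/\rho.$$
This is possible because $c<(2\beta-1)/\beta$. Note that $c'<1$. Let $\lambda=\max(\lambda_0,\lceil\log(na)\rceil)$, where $\lambda_0$ is a large constant independent of $n,a,f,D$. Set
$$m=\lceil\lambda^{1/\rho}\rceil,\qquad t=\lceil m^\tau\rceil,\qquad\xi_0=2^{-\lceil\lambda^{c'}\rceil}.$$
We have $b=O(\log m)$. For large $\lambda_0$ the following statements hold.

- We have $6tb\le m$ and $\log M=O(\lambda^{\tau/\rho}\log^2\lambda)\le\lambda$. Hence $n'a\le2^{2\lambda+1}$.
- Since $t^2/m\ge\lambda^{(2\tau-1)/\rho}$, the bound in Lemma 2(iii) is at most $\xi_0$.
- We have $2^{-\lambda}\le\xi_0\le\xi(n')$, and $n'\ge m$ is large enough for the guarantee of $A$.

Write $\eta=\eta(n')$. Let $\theta$ be the multiple of $\xi_0$ with $\eta-2\xi_0<\theta\le\eta-\xi_0$. It is one of the $1/\xi_0$ multiples of $\xi_0$ in $[0,1)$, and our algorithm guesses it at random. By Lemma 3, every $\Gamma_{s,Q}$ is a legitimate input for $A$. On this input, with probability at least $2/3$, the error of $A$ is at most
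$$\frac{1+\eta}4-\xi_0<\frac{1+\theta}4-\frac{\xi_0}2.\tag{4.1}$$

*A test.* Let $T$ be the time bound of $A$ for $(n',a)$, and put $L=T+32/\xi_0^2$. The test takes a list $x_1,\dots,x_L$ and does the following.

1. Choose a uniform key $s$ and generate $L$ examples by the procedure above. If the $i$th example calls for a draw from $R$, use $x_i$. All other draws of $x$ are fresh samples from $P$.
2. Run $A$ for at most $T$ steps on the first $T$ examples. If it returns no circuit, use the constant $0$.
3. Accept if the hypothesis errs on at most a fraction $(1+\theta)/4-\xi_0/4$ of the remaining examples.

The test takes time $2^{O(\lambda)}$, which is polynomial in $n$ and $a$. By Hoeffding's inequality, the observed error exceeds the true error by $\xi_0/4$ or more with probability at most $e^{-4}<0.02$. The same bound holds in the other direction.

Let $p_j$ be the acceptance probability when $x_1,\dots,x_j$ are drawn from $Q$ and the rest from $P$, all independently. For $j=L$ the examples are independent draws from $\Gamma_{s,Q}$. So (4.1) gives
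$$p_L\ge\tfrac23\cdot0.98>0.65.$$

For $j=0$ the examples are drawn from $\Gamma_{s,P}$. Here $x$ always comes from $P$, so the examples can be generated without knowing $s$ or $B_s$: take samples from $E_s(0)$ and add $\ell q/2$ to $y_0$. If uniform vectors replace these samples, the same computation produces $\Gamma_0$. In that case the test accepts with probability at most $0.02$, by Lemma 3(iii).

Thus the test distinguishes samples of $E_s(0)$ from uniform vectors with advantage at least $p_0-0.02$. By averaging, we may fix its coins and its samples from $P$ without reducing the advantage. The result is a circuit of size $2^{O(\lambda)}$. This is below $2^{m^\beta}$ for large $\lambda_0$, because $m^\beta\ge\lambda^{\beta/\rho}$ and $\beta>\rho$. The assumption therefore gives $p_0\le0.12$, and so $p_L-p_0\ge1/2$.

*A separating circuit.* Choose $j\in\{1,\dots,L\}$ uniformly. Draw $x_1,\dots,x_{j-1}$ from $Q$ and $x_{j+1},\dots,x_L$ from $P$. Also draw and fix the key, the coins and all other samples of the test. Output the circuit $g$ for which $g(x)=1$ exactly when the test rejects with $x_j=x$. Then
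$$\mathbb E\,[P(g=1)-Q(g=1)]=\frac1L\sum_{j=1}^L(p_j-p_{j-1})\ge\frac1{2L}.$$
The quantity inside the expectation is at most $1$, so it is at least $1/(4L)$ with probability at least $1/(4L)$. Allowing for the guess of $\theta$, we obtain a $1/(4L)$-separating circuit with probability at least $\xi_0/(4L)$. Lemma 1 finishes the proof. Q.E.D.

Theorems 3, 4 and 5 together determine the best error at every constant asymmetry.

**Corollary.** *Assume LWE($\beta$) for some $\beta\in(1/2,1)$, and suppose that $F_2$ is not learnable. For a constant $\eta\in[0,1]$, the infimum of the constants $\epsilon$ for which $F_2$ is $(\eta,\epsilon)$-learnable is $0$ if $\eta=0$, and is $(1+\eta)/4$ if $\eta>0$.*

## 5 Learning with Statistical Queries

Against statistical queries a noiseless parity is already a secure cipher (Kearns 1998; Blum et al. 1994). Using it removes the cryptographic assumption and lets the asymmetry be polynomially small.

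**Theorem 6.** *For every integer $C\ge1$ there is a $c>0$ such that the following holds for each $k\ge2$. Let $n^{-c}\le\eta(n)\le1$. Suppose an algorithm makes at most $(na)^C$ statistical queries of tolerance at least $(na)^{-C}$. Suppose that for all large $n$, all $a$, all $f\in F_k$ and all $D$ with $\alpha(D)\le\eta(n)$, it attains error at most $(1+\eta(n))/4-n^{-c}$ with probability at least $2/3$. Then $F_k$ is SQ-learnable under all distributions.*

**Proof.** Choose $\kappa\in(0,1)$ with $6\kappa\log(10C/\kappa)<1$, and let $c=\kappa^2/(20C)$. Use the construction of Section 4 with $q=2$ and $\nu=0$. Define $\lambda$ as before, and set
$$m=10C\lambda,\qquad t=\lceil\kappa\lambda\rceil,\qquad\xi_0=2^{-\lceil3c\lambda\rceil},\qquad L=2^{3C\lambda}.$$
For large $\lambda_0$, Lemma 2 gives $M\le2^\lambda$, and $B_s$ has probability at most $2e^{-4c\lambda}\le\xi_0$. Thus $n'a\le2^{2\lambda+1}$ and $1/L<\xi_0\le(n')^{-c}$. In dimension $n'$ the given algorithm $A$ makes at most $L$ queries, each of tolerance at least $1/L$. Guess $\theta$ as before, so that the guarantee (4.1) holds on every $\Gamma_{s,Q}$.

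We record two facts about a query $\Psi$. First, let $H(\ell,y)$ be the mean of $\Psi$ over $\sigma$ and $x\sim P$. Under $\Gamma_{s,P}$, the pair $(\ell,y)$ has density $1+(-1)^{\ell+y_0+\sum_is_iy_i}$ relative to the uniform distribution. Hence $\mathbb E_{\Gamma_{s,P}}\Psi-\mathbb E_{\Gamma_0}\Psi$ is a Fourier coefficient of $H$, a different one for each $s$. Parseval's identity gives
$$\Pr_s\Big[\,|\mathbb E_{\Gamma_{s,P}}\Psi-\mathbb E_{\Gamma_0}\Psi|>\frac1{4L}\Big]\le16L^22^{-m}.\tag{5.1}$$
Second, the definition of the generator gives
$$\mathbb E_{\Gamma_{s,Q}}\Psi-\mathbb E_{\Gamma_{s,P}}\Psi=\mathbb E_Q\psi_s-\mathbb E_P\psi_s,\tag{5.2}$$
where
$$\psi_s(x)=\frac{1+\theta}4\,\mathbb E_{y\sim E_s(0)}\Big([y\in B_s]\,\Psi(z(x,y),0)\Big)\in[-1,1].$$

Run $A$, answering each query with its mean under $\Gamma_0$ to within $1/(4L)$. Each answer costs one statistical query to $P$. Add the error indicator of the final hypothesis to the list of queries. Only then choose a uniform key $s$. Consider two bad events.

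- Some query on the list has the deviation in (5.1). The list is independent of $s$, so this has probability at most $16(L+1)L^22^{-m}\le1/10$.
- All answers were valid for $\Gamma_{s,Q}$, and yet the error of the hypothesis under $\Gamma_{s,Q}$ exceeds $(1+\theta)/4-\xi_0/2$. For each $s$ this has probability at most $1/3$. To see this, apply the guarantee of $A$ to the oracle that follows our simulation while it is valid and answers exactly from then on.

Suppose that neither event occurs, as happens with probability at least $1/2$. We claim that some query on the list has $|\mathbb E_Q\psi_s-\mathbb E_P\psi_s|>1/(4L)$. Otherwise, by (5.2), every answer is within $3/(4L)$ of the mean under $\Gamma_{s,Q}$, and is therefore valid. Moreover, by Lemma 3(iii), the error under $\Gamma_{s,Q}$ is at least
$$\frac{1+\theta}4-\frac1{2L}>\frac{1+\theta}4-\frac{\xi_0}2.$$
This is the second bad event, so the claim holds.

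Pick a random query from the list, a random sign, and a uniform $u\in[-1,1]$. Output $g(x)=[\pm\psi_s(x)>u]$. For the right query and sign, the mean of $P(g=1)-Q(g=1)$ over $u$ exceeds $1/(8L)$. In that case $g$ is $1/(16L)$-separating with probability at least $1/(16L)$. Each of our guesses is right with inverse polynomial probability, so Lemma 1 applies. Q.E.D.

## 6 Learning Wider Nets with Antipodal Queries

Unrestricted membership queries can handle wider nets (see, for example, Kwek and Pitt 1998). Here we ask how far antipodal queries reach.

For a fixed gate $G:\{\pm1\}^k\to\{0,1\}$, let $N_G$ be the class of nets
$$x\mapsto G(\operatorname{sgn}w_1\cdot x,\dots,\operatorname{sgn}w_k\cdot x).$$
In this section we require that $D$ give no mass to the planes $w_i\cdot x=0$. An example and its antipodal query then reveal which of the four sets
$$A_{ij}=\{u\in\{\pm1\}^k:G(u)=i,\ G(-u)=j\}$$
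contains the vector of hidden unit values. Regard $\{\pm1\}^k$ as a group under coordinatewise multiplication. Call $G$ a *coset gate* if every nonempty $A_{ij}$ is a coset of a subgroup. Equivalently, each $A_{ij}$ is closed under products of three elements.

**Theorem 7.** *(i) If $G$ is a coset gate, then $N_G$ is learnable with antipodal queries.*

*(ii) If $G$ is not a coset gate and $N_G$ is i-learnable with antipodal queries, then $F_2$ is learnable from examples alone under all distributions.*

*(iii) A linear threshold gate that depends on three or more inputs is not a coset gate.*

**Proof.** (i) If cosets $uH$ and $u'H'$ are disjoint, then $uu'\notin HH'$. So some character $\prod_{j\in J}u_j$ is trivial on $HH'$ and takes opposite values on the two cosets. The corresponding two classes of examples are separated by the sign of $\prod_{j\in J}(w_j\cdot x)$, a polynomial of degree at most $k$.

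For each of the at most six pairs of classes, apply (2.2) to the vector of monomials of degree at most $k$, with $\gamma=\epsilon/6$. Outside a set of measure $\epsilon$, the true class wins all its comparisons. This identifies the class, and hence the label.

(ii) Choose $u^1,u^2,u^3\in A_{ij}$ whose product $u^0$ is not in $A_{ij}$. Let $f\in F_2$ satisfy (2.1), so that $l_1=w_1\cdot x-1$ and $l_2=w_2\cdot x-1$ never vanish. For $p=1,\dots,k$, give the $p$th hidden unit the form
$$u^0_p\;l_1^{[u^1_p\ne u^0_p]}\;l_2^{[u^2_p\ne u^0_p]}.$$
This form is linear in $z=(1,x)\otimes(1,x)$. When the signs of $(l_1,l_2)$ are $(+,+)$, $(-,+)$, $(+,-)$ and $(-,-)$, the hidden values are $u^0$, $u^1$, $u^2$ and $u^0u^1u^2=u^3$, respectively.

The labels of $z$ and $-z$ therefore form the pair $(i,j)$ if $f(x)=0$, and one fixed different pair if $f(x)=1$. We can thus supply examples $\pm z$ with uniform signs and answer antipodal queries. A hypothesis of error $\epsilon/2$ gets both labels right, and so determines $f(x)$, except with probability $\epsilon$.

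(iii) Negating inputs preserves cosets, so we may take $G$ to be monotone. Suppose it is a coset gate. The set $A_{10}$ is closed upward and contains the all-ones vector, so it is a subgroup. Let $I$ be the set of coordinates on which all its elements equal $1$. For $j\notin I$, upward closure puts in $A_{10}$ the vector whose only $-1$ is at $j$. Hence $A_{10}=\{u:u_i=1\text{ for all }i\in I\}$, and $A_{01}=-A_{10}$.

Let $Z$ be the set of vectors that are not constant on $I$. On $Z$ we have $G(u)=G(-u)$. If $u\le u'$ both lie in $Z$, then
$$G(u)\le G(u')=G(-u')\le G(-u)=G(u),$$
so $G(u)=G(u')$. It follows that $G$ ignores the coordinates outside $I$, and so $|I|\ge3$.

The nonempty proper subsets of $I$ are then connected under inclusion, since any two singletons lie in a common proper subset. So $G$ is constant on $Z$, and $Z$ equals $A_{00}$ or $A_{11}$. But $|Z|=2^{k-|I|}(2^{|I|}-2)$ is not a power of two, which is a contradiction. Q.E.D.

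## 7 Concluding Remarks

There are two obvious ways to strengthen Baum's theorem. One may add a third hidden unit, or one may allow a small constant asymmetry. The first would give a polynomial time algorithm for two half spaces under every distribution, and under subexponential LWE so would the second. The two neurons in Baum's hypothesis behave quite differently in this respect. The linear one can be trained at any asymmetry. The gain from the quadratic one, which lowers the error from $1/4$ to $\epsilon$, is the part that becomes as hard as the general problem.

Several questions remain. For constant error, asymmetry of order $n^{-2}$ can be tolerated, while Theorem 5 starts at $2^{-(\log n)^c}$. We do not know the truth between these values, beyond what Theorem 6 says about statistical queries. We also do not know whether Theorem 5 needs a cryptographic assumption. Finally, Theorem 7(i) uses queries. The gate in which one hidden unit selects which of two others to copy is a coset gate, and we do not know whether its nets are i-learnable from examples alone.
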